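\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\htheta}{\widehat{\theta}}

\title{In-Context Learning of Linear Systems:\\ An Elementary Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the in-domain generalization theorem of Cole, Lu, Xu and Zhang for linear transformers that solve linear systems in-context. Their argument combines truncation, chaining, local Rademacher complexities and a theorem on fast rates for nonconvex classes. We replace these tools by the fact that the diagonal entries of an orthogonal projection add up to its rank. A single argument yields both rates of the theorem. It also shows that the fast rate needs no structural condition and that the norm constraint on the weights can be dropped.
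\end{abstract}

\section{Introduction}
A transformer performs \textit{in-context learning (ICL)} when it solves a new task, with frozen weights, from examples placed in its prompt. Cole, Lu, Xu and Zhang \cite{cole} analyze this behavior when the task is a linear system $Ay=x$ and the model is one layer of linear attention. The model is pre-trained by empirical risk minimization on $N$ prompts of length $n$, and is tested on a prompt of length $m\le n$. Their main generalization theorem \cite[Theorem 1]{cole} states that, with probability at least $1-1/\mathrm{poly}(N)$, the test error satisfies
\begin{align}
\risk_m(\htheta)&\lesssim \frac1m+\frac1{n^2}+\frac1{\sqrt N}&&\text{in general,}\label{eq:slow}\\
\risk_m(\htheta)&\lesssim \frac1m+\frac1{n^2}+\frac1{N}&&\text{under a structural condition.}\label{eq:fast}
\end{align}

The proof in \cite{cole} compares $\htheta$ with a minimizer of the population risk. It truncates the Gaussian data and bounds Rademacher complexities by covering numbers and Dudley's integral. It then constructs a near-optimal transformer and expands it in powers of $1/n$. For \eqref{eq:fast} it also invokes a Bernstein condition for nonconvex classes \cite{mendelson} and the theory of local Rademacher complexities \cite{bbm}.

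This comparison is finer than the statement requires. Both bounds allow a constant factor in front of $1/m$, and the explicit weights $(\bI_d,\Sigma^{-1})$, where $\Sigma$ is the covariance of the data, already have training error $O(1/n)$. It is therefore enough to show that a small training error forces a comparably small test error.

\subsection{Our contributions}
\begin{enumerate}
\item \textbf{(An elementary proof):} We derive \eqref{eq:slow} and \eqref{eq:fast} from a moment computation for one task (Lemma \ref{lem:task}) and a symmetry argument (Lemma \ref{lem:projection}). We use no truncation, covering, chaining or matrix concentration, and no result from \cite{cole} or from learning theory.
\item \textbf{(Fewer hypotheses):} The proof does not use the structural condition, whose verification is left open in \cite{cole}. The constants do not depend on the radius of the parameter set. See Theorem \ref{thm:main} and Corollary \ref{cor:rates}.
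\item \textbf{(Sharpness):} Separately from the proof, we show that a logarithm must accompany $1/N$ if both the bound and its probability are to be uniform over task distributions. See Proposition \ref{prop:sharp}.
\end{enumerate}

\subsection{Related work}
\paragraph{ICL with linear attention} The closest work is \cite{cole}, which contains the only earlier proof of \eqref{eq:slow}--\eqref{eq:fast} that we know of. The sequel \cite{cls} concerns task diversity. The weights $(\bI_d,\Sigma^{-1})$ and the risk formula \eqref{eq:risk}, which we rederive, appear in \cite{cole} and, for scalar regression, in \cite{zfb}. That linear attention is a linear function of cubic features of the prompt is also known. Yau et al.\ \cite{yau} use this to learn a multi-head relaxation by least squares. Here the features serve only in the analysis, and the estimator remains the nonconvex single-head one.

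\paragraph{Fast rates and leave-one-out arguments} Lecu\'e and Mendelson \cite{lm} showed in general that giving up a constant factor on the optimal risk removes the need for a Bernstein condition on the excess loss. We follow this principle. Bounding an expected leverage score by exchangeability is a classical step; see Forster and Warmuth \cite{fw} and the analysis of ridge regression by Mourtada and Rosasco \cite{mr}. We raise its confidence by a majority over blocks, as in the median-of-means method \cite{ny}. Our use of fourth moments to bound empirical squares from below is in the spirit of \cite{km,oliveira}. What we add is to use the leverage bound in a form that assumes nothing about the distribution, and to bring in moments only after conditioning on the task. The resulting inequality \eqref{eq:key} controls both the size of the learned weights and their risk.

\section{Problem set-up}\label{sec:setup}
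We work in the setting of \cite{cole}.

\subsection{In-context learning of linear systems}
A \textit{task} is a matrix $A$ drawn from a distribution $P_\A$ on a set $\A$ of invertible $d\times d$ matrices. A prompt of length $n$ consists of the pairs $(x_j,y_j)=(x_j,A^{-1}x_j)$ for $j\le n$ and a query $x_{n+1}$. The \textit{covariates} $x_1,\dots,x_{n+1}$ are i.i.d.\ and independent of $A$.

\begin{assumption}\label{ass}
Every $A\in\A$ satisfies $\|A^{-1}\|_\op\le c_\A$ and $\|A\|_\op\le C_\A$. The covariates have law $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible.
\end{assumption}

These parameters enter our estimates only through
\[
\beta=c_\A^2\trace(\Sigma),\qquad K=c_\A^2C_\A^2\|\Sigma\|_\op\|\Sigma^{-1}\|_\op\ge1 .
\]

\subsection{Linear transformer architecture}
The weights are a pair $\theta=(P,Q)$ of $d\times d$ matrices, with norm $\|\theta\|=\max\{\|P\|_\op,\|Q\|_\op\}$. The prediction for the query is
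\[
y_{n+1}^\theta=P\Big(\frac1n\sum_{j=1}^ny_jx_j^T\Big)Qx_{n+1}=PA^{-1}X_nQx_{n+1},\qquad X_n=\frac1n\sum_{j=1}^nx_jx_j^T .
\]
We write $\theta_0=(\bI_d,\Sigma^{-1})$.

\subsection{Generalization of ICL}
The loss on one prompt is $\ell_\theta=\|y_{n+1}^\theta-A^{-1}x_{n+1}\|^2$. With $\E_x$ denoting expectation over the covariates alone, the risk on a fixed task and the population risk are
\[
r_n(\theta,A)=\E_x\ell_\theta,\qquad \risk_n(\theta)=\E_{A\sim P_\A}\,r_n(\theta,A).
\]
The empirical risk $\risk_{n,N}(\theta)$ is the average of $\ell_\theta$ over $N$ independent prompts, each with its own task. For trained weights $\htheta$, the \textbf{in-domain generalization error} is $\risk_m(\htheta)$.

\section{Main results}\label{sec:results}
\subsection{In-domain generalization}
One more quantity tells us when the term involving $N$ disappears altogether.

\begin{definition}\label{def:L}
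Let $L=L(P_\A)\ge1$ be the least constant such that every linear functional $\phi$ on $\R^{d\times d}$ satisfies $\phi(A^{-1})^2\le L\,\E[\phi(A^{-1})^2]$ almost surely.
\end{definition}

Under Assumption \ref{ass}, $L$ is always finite. Indeed, the variables $\phi(A^{-1})$ form a finite-dimensional subspace of $L^\infty(P_\A)$, on which the $L^\infty$ and $L^2$ norms are equivalent.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $a\ge1$ be an integer, and let $0<\epsilon\le1$. With probability at least $1-N^{-a}-2e^{-c_0\epsilon N/d^3}$, every $\htheta$ with $\risk_{n,N}(\htheta)\le\risk_{n,N}(\theta_0)$ satisfies
\begin{equation}\label{eq:main}
\risk_m(\htheta)\le C_0\Big(\frac1m+\frac1n+\epsilon\Big)\qquad\text{for all }m\ge1 .
\end{equation}
If $\epsilon\le1/L$, the term $\epsilon$ in \eqref{eq:main} can be omitted. Here $c_0>0$ is an absolute constant, and $C_0$ is at most an absolute constant times $a^6d^4K\beta$.
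\end{theorem}

The theorem of \cite{cole} follows by choosing $\epsilon$.

\begin{corollary}\label{cor:rates}
Let Assumption \ref{ass} hold, let $M\ge\max(1,\|\Sigma^{-1}\|_\op)$, and let $\htheta$ be any minimizer of $\risk_{n,N}$ over $\{\|\theta\|\le M\}$. For $m\le n$ and every integer $a\ge1$:
\begin{enumerate}
\item $\displaystyle \risk_m(\htheta)\lesssim\frac1m+\frac1{\sqrt N}$ with probability at least $1-N^{-a}-2e^{-c_0\sqrt N/d^3}$;
\item $\displaystyle \risk_m(\htheta)\lesssim\frac1m$ with probability at least $1-N^{-a}-2e^{-c_0N/(Ld^3)}$;
\item $\displaystyle \risk_m(\htheta)\lesssim\frac1m+\frac{\log(2\min\{N,L\})}{N}$ with probability at least $1-3N^{-a}-2e^{-c_0N/d^3}$.
\end{enumerate}
The implicit constants are polynomial in $a$, $d$, $c_\A$, $C_\A$, $\|\Sigma\|_\op$ and $\|\Sigma^{-1}\|_\op$, and depend on nothing else.
\end{corollary}

Each failure probability is $O(N^{-a})$, uniformly in $m$, $n$ and $M$. Thus item 1 gives \eqref{eq:slow} and item 2 gives \eqref{eq:fast}, with the polynomial constants claimed in \cite{cole} and with no structural condition. The proof in \cite{cole} obtains these bounds up to logarithmic factors in $N$ and with constants that grow with $M$. Items 1 and 2 have neither loss.

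\subsection{Sharpness of the rate}\label{subsec:sharp}
The probability in item 2 depends on $P_\A$ through $L$. Item 3 removes this dependence at the cost of a factor of at most $\log(2N)$. One cannot avoid both, even under the structural condition of \cite[Definition 1]{cole}. To state that condition, regard $y_{n+1}^\theta$ and $A^{-1}x_{n+1}$ as elements of the $L^2$ space of the task and covariates. The \textbf{structural condition} asks that every function in some neighborhood of $A^{-1}x_{n+1}$ have a unique nearest point in $\{y_{n+1}^\theta:\|\theta\|\le M\}$.

\begin{proposition}\label{prop:sharp}
Let $d=2$, $\Sigma=\bI_2$, $M\ge1$ and $0<p\le1/4$. Let $P_\A$ give mass $p$ to each of
\[
S_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
and mass $1-2p$ to $\bI_2$, so that $c_\A=C_\A=1$. Then the structural condition holds for every $n$. Nevertheless, with probability at least $\frac12e^{-4pN}$, some minimizer $\htheta$ of $\risk_{n,N}$ over $\{\|\theta\|\le M\}$ has $\risk_m(\htheta)\ge2p$ for all $m$.
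\end{proposition}

Take $m=n=N$ and $p=t\log N/(4N)$, with $t>0$ as small as we like. The error is then at least $t\log N/(2N)$ with probability at least $N^{-t}/2$. Hence, for arbitrary minimizers, \eqref{eq:fast} cannot hold with the constant and the polynomial both independent of $P_\A$, and the logarithm in item 3 is of the right order.

\section{Proofs of main results}\label{sec:proofs}
For a random vector or matrix $Y$, let $\|Y\|_{L^q}$ be the $L^q$ norm of its Euclidean or Frobenius norm. We use two standard moment bounds, whose short proofs are in Appendix \ref{app:aux}. For an integer $q\ge1$, a fixed matrix $T$, a standard Gaussian vector $g$, and i.i.d.\ $Y_1,\dots,Y_k$,
\begin{align}
\|Tg\|_{L^{2q}}&\le\sqrt q\,\|T\|_F,\label{eq:gauss}\\
\Big\|\frac1k\sum_{j=1}^kY_j-\E Y_1\Big\|_{L^{2q}}&\le\frac{2q}{\sqrt k}\,\|Y_1\|_{L^{2q}}.\label{eq:mean}
\end{align}

The first lemma describes the loss on a single task. We measure the size of the weights by
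\[
w(\theta,A)=\|PA^{-1}\Sigma^{1/2}\|_F^2\,\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2 .
\]

\begin{lemma}\label{lem:task}
For all $\theta$, all $A,A'\in\A$ and all integers $m,n,q\ge1$, with the arguments $(\theta,A)$ suppressed:
\begin{enumerate}
\item[(i)] $w/n\le r_n\le2\beta+4w$ and $r_m\le r_n+2w/m$. Moreover $r_n(\theta_0,A)\le(d+1)\beta/n$.
\item[(ii)] $(\E_x\ell_\theta^q)^{1/q}\le17q^5r_n$.
\item[(iii)] $w(\theta,A)\le Kw(\theta,A')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x_j=\Sigma^{1/2}g_j$, $U=PA^{-1}\Sigma^{1/2}$, $V=\Sigma^{1/2}Q\Sigma^{1/2}$ and $Y_j=(Ug_j)(V^Tg_j)^T$. Then $\E_xY_j=UV$ and
\[
\ell_\theta=\|(H+\Delta)g_{n+1}\|^2,\qquad H=UV-A^{-1}\Sigma^{1/2},\qquad\Delta=\frac1n\sum_{j=1}^nY_j-UV .
\]
The Gaussian identity $\E[(g^TSg)(g^TS'g)]=\trace(S)\trace(S')+2\trace(SS')$ for symmetric $S,S'$ gives $\E_x\|Y_1\|_F^2=w+2\|UV\|_F^2$. Hence
\begin{equation}\label{eq:risk}
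r_n=\|H\|_F^2+\frac{w+\|UV\|_F^2}{n}.
\end{equation}
This proves (i), because $\|UV\|_F^2\le w$ and $\|A^{-1}\Sigma^{1/2}\|_F^2\le\beta$, and because $V=\bI_d$ and $H=0$ at $\theta_0$.

For (ii), keep $A$ fixed. Cauchy--Schwarz and \eqref{eq:gauss} give $\|Y_1\|_{L^{2q}}\le2q\sqrt w$, so $\|\Delta\|_{L^{2q}}\le4q^2\sqrt{w/n}$ by \eqref{eq:mean}. Applying \eqref{eq:gauss} to $g_{n+1}$, we get
\[
(\E_x\ell_\theta^q)^{1/q}\le q\big(\|H\|_F+4q^2\sqrt{w/n}\big)^2\le q(1+16q^4)\big(\|H\|_F^2+w/n\big)\le17q^5r_n .
\]
For (iii), passing from $A'$ to $A$ multiplies $U$ on the right by $\Sigma^{-1/2}A'A^{-1}\Sigma^{1/2}$, whose operator norm is at most $\sqrt K$.
\end{proof}

The second lemma passes from the training sample to a fresh point. It holds for every distribution.

\begin{lemma}\label{lem:projection}
Let $z_0,z_1,\dots,z_N$ be i.i.d.\ in $\R^D$, and let $1\le k\le N$ be an integer. With probability at least $1-2^{-k}$ over $z_1,\dots,z_N$, the following holds for every matrix $W$ with $D$ columns and every $s>0$:
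\[
\sum_{i=1}^N\|Wz_i\|^2\le\frac{ks}2\qquad\Longrightarrow\qquad\E_{z_0}\frac{\|Wz_0\|^2}{\|Wz_0\|^2+s}\le\frac{16Dk}N .
\]
\end{lemma}

\begin{proof}
Take $k$ disjoint blocks of $b=\lfloor N/k\rfloor$ sample points, and consider the block $z_1,\dots,z_b$. Let $\Pi$ be the orthogonal projection of $\R^{b+1}$ onto the subspace $\{(\langle v,z_i\rangle)_{i=0}^b:v\in\R^D\}$. Every $f$ in this subspace satisfies $f_0^2=\langle\Pi e_0,f\rangle^2\le\Pi_{00}\|f\|^2$. Summing over the rows $v$ of $W$ gives
\begin{equation}\label{eq:leverage}
\|Wz_0\|^2\le\Pi_{00}\Big(\|Wz_0\|^2+\sum_{i=1}^b\|Wz_i\|^2\Big)\qquad\text{for all }W.
\end{equation}
The $b+1$ diagonal entries of $\Pi$ have the same law by symmetry, and their sum is $\operatorname{rank}\Pi\le D$. So $\E\Pi_{00}\le D/(b+1)\le Dk/N$.

Call the block \textit{good} if $\E_{z_0}\Pi_{00}\le16Dk/N$, and treat the other blocks in the same way. By Markov's inequality each block is bad with probability at most $1/16$, independently of the others. So, outside an event of probability at most $2^k16^{-k/2}=2^{-k}$, more than $k/2$ blocks are good. If now $\sum_{i=1}^N\|Wz_i\|^2\le ks/2$, some good block contributes at most $s$ to this sum. Apply \eqref{eq:leverage} to that block, divide by $\|Wz_0\|^2+s$, and average over $z_0$.
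\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: the training error is small.} By Lemma \ref{lem:task}(i) and (ii),
\[
\risk_n(\theta_0)\le\|\ell_{\theta_0}\|_{L^{2a}}\le\frac{\mu}{n},\qquad \mu=17(2a)^5(d+1)\beta .
\]
By \eqref{eq:mean} and Markov's inequality for the moment of order $2a$, the difference $\risk_{n,N}(\theta_0)-\risk_n(\theta_0)$ exceeds $2a\mu/n$ with probability at most $N^{-a}$. Outside this event,
\begin{equation}\label{eq:train}
\risk_{n,N}(\htheta)\le\risk_{n,N}(\theta_0)\le\frac\tau n,\qquad\tau=(2a+1)\mu .
\end{equation}

\textbf{Step 2: passing to a fresh prompt.} Let $z\in\R^D$, with $D=d^3+d$, list the numbers $(A^{-1}X_n)_{ij}(x_{n+1})_l$ and $(A^{-1}x_{n+1})_i$. Then $\ell_\theta=\|W_\theta z\|^2$ for a matrix $W_\theta$ that depends only on $\theta$. Put
\[
\kappa=(17\cdot2^5)^2,\qquad k=\Big\lfloor\frac{\epsilon N}{32\kappa D}\Big\rfloor,\qquad c_0=\frac{\log2}{64\kappa}.
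\]
Then $2^{-k}\le2e^{-c_0\epsilon N/d^3}$, so there is nothing to prove if $k=0$. Otherwise set $\eta=16Dk/N$ and $s=2N\tau/(kn)$, so that
\[
\kappa\eta\le\frac\epsilon2,\qquad\eta s=\frac{32D\tau}n .
\]
Fix a training sample for which \eqref{eq:train} and the conclusion of Lemma \ref{lem:projection} both hold. Such samples have the required probability. For a fresh prompt write $\ell=\ell_{\htheta}$, $r(A)=r_n(\htheta,A)$ and $h(A)=\E_x[\ell/(\ell+s)]$. Lemma \ref{lem:projection} says that $\E h(A)\le\eta$. By Cauchy--Schwarz and Lemma \ref{lem:task}(ii) with $q=2$,
\[
r(A)^2\le h(A)\,\E_x[\ell(\ell+s)]\le h(A)\big(\kappa r(A)^2+s\,r(A)\big).
\]
We have shown that
\begin{equation}\label{eq:key}
r(A)\le h(A)\big(\kappa r(A)+s\big)\quad\text{for all }A\in\A,\qquad\text{where }\E h(A)\le\eta .
\end{equation}

\textbf{Step 3: one task bounds the weights.} Choose $A_0\in\A$ with $h(A_0)\le\eta$. Since $\kappa\eta\le1/2$, \eqref{eq:key} gives $r(A_0)\le2\eta s=64D\tau/n$. By Lemma \ref{lem:task}(iii) and (i), for every $A\in\A$,
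\[
w(\htheta,A)\le Kw(\htheta,A_0)\le Kn\,r(A_0)\le\bar w,\qquad\bar w=64KD\tau\ge\beta .
\]
Lemma \ref{lem:task}(i) now gives $r(A)\le6\bar w$ on $\A$ and $\risk_m(\htheta)\le\risk_n(\htheta)+2\bar w/m$.

\textbf{Step 4: the average over tasks bounds the risk.} Taking expectations in \eqref{eq:key},
\begin{equation}\label{eq:average}
\risk_n(\htheta)\le\frac\epsilon2\|r\|_{L^\infty(P_\A)}+\frac{\bar w}{2n}.
\end{equation}
With Step 3, this proves \eqref{eq:main} for $C_0=3\bar w$. Finally, $r(A)$ is a nonnegative quadratic form in $A^{-1}$, hence a sum of squares of linear functionals. So $\|r\|_{L^\infty(P_\A)}\le L\,\risk_n(\htheta)$. If $\epsilon\le1/L$, then \eqref{eq:average} gives $\risk_n(\htheta)\le\bar w/n$, and the term $\epsilon$ can be omitted.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Since $\|\theta_0\|\le M$, Theorem \ref{thm:main} applies to $\htheta$. Also $1/n\le1/m$. Take $\epsilon=N^{-1/2}$ for item 1 and $\epsilon=1/L$ for item 2.

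For item 3 we may assume $N\ge2$. Take $\epsilon=\min\{1,\lambda\log N/N\}$ with $\lambda=ad^3/c_0$, which gives the stated probability. If $\epsilon\le1/L$, the term $\epsilon$ is absent. Otherwise $\sqrt N\le N/\log N<\lambda L$, and therefore $\epsilon\le2\lambda\log(\lambda\min\{N,L\})/N$.
\end{proof}

\section{Conclusion}
Both rates in the in-domain generalization theorem of \cite{cole} follow from inequality \eqref{eq:key}, used once at a single task and once on average. Neither the structural condition nor the norm constraint is needed. We have not tried to minimize the polynomial constants. Our coefficient of $1/m$ is of order $d^4K\beta$, whereas $\theta_0$ achieves $(d+1)\beta$. It would be useful to narrow this gap by an equally short argument, since $d$ grows with the resolution in applications to discretized PDEs.

\begin{thebibliography}{99}

\bibitem{bbm}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
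\newblock Local Rademacher complexities.
\newblock {\em Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem{cls}
F.~Cole, Y.~Lu, and S.~Sehgal.
\newblock A theory of diversity for random matrices with applications to in-context learning of Schr\"odinger equations.
\newblock {\em arXiv:2601.12587}, 2026.

\bibitem{cole}
F.~Cole, Y.~Lu, W.~Xu, and T.~Zhang.
\newblock In-context learning of linear systems: Generalization theory and application to operator learning.
\newblock {\em arXiv:2409.12293}, 2024.

\bibitem{fw}
J.~Forster and M.~K. Warmuth.
\newblock Relative expected instantaneous loss bounds.
\newblock {\em Journal of Computer and System Sciences}, 64(1):76--102, 2002.

\bibitem{km}
V.~Koltchinskii and S.~Mendelson.
\newblock Bounding the smallest singular value of a random matrix without concentration.
\newblock {\em International Mathematics Research Notices}, 2015(23):12991--13008, 2015.

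\bibitem{lm}
G.~Lecu\'e and S.~Mendelson.
\newblock General nonexact oracle inequalities for classes with a subexponential envelope.
\newblock {\em Annals of Statistics}, 40(2):832--860, 2012.

\bibitem{mendelson}
S.~Mendelson.
\newblock Obtaining fast error rates in nonconvex situations.
\newblock {\em Journal of Complexity}, 24(3):380--397, 2008.

\bibitem{mr}
J.~Mourtada and L.~Rosasco.
\newblock An elementary analysis of ridge regression with random design.
\newblock {\em arXiv:2203.08564}, 2022.

\bibitem{ny}
A.~S. Nemirovsky and D.~B. Yudin.
\newblock {\em Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley, 1983.

\bibitem{oliveira}
R.~I. Oliveira.
\newblock The lower tail of random quadratic forms with applications to ordinary least squares.
\newblock {\em Probability Theory and Related Fields}, 166:1175--1194, 2016.

\bibitem{yau}
M.~Yau, E.~Aky\"urek, J.~Mao, J.~B. Tenenbaum, S.~Jegelka, and J.~Andreas.
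\newblock Learning linear attention in polynomial time.
\newblock {\em arXiv:2410.10101}, 2024.

\bibitem{zfb}
R.~Zhang, S.~Frei, and P.~L. Bartlett.
\newblock Trained transformers learn linear models in-context.
\newblock {\em arXiv:2306.09927}, 2023.

\end{thebibliography}

\appendix

\section{Proofs for Section \ref{subsec:sharp}}
This appendix is not used in the proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rates}.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\textbf{The lower bound.} With probability $(1-2p)^N\ge e^{-4pN}$, all training tasks equal $\bI_2$. Condition on this event. In every training prompt, multiply $x_1,\dots,x_n$ by $S_2$ and keep the query. This preserves the law of the sample and replaces $X_n$ by $S_2X_nS_2$. It therefore turns a minimizer $(P,Q)$ into the minimizer $(PS_2,S_2Q)$, and it changes the sign of $PS_1Q$ because $S_2S_1S_2=-S_1$. Now
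\[
\|PS_1Q-S_1\|_F^2+\|-PS_1Q-S_1\|_F^2\ge2\|S_1\|_F^2=4 .
\]
So at least one of the two samples has a minimizer with $\|PS_1Q-S_1\|_F^2\ge2$, and such a minimizer exists with conditional probability at least $1/2$. By \eqref{eq:risk} it satisfies $\risk_m(\htheta)\ge p\,r_m(\htheta,S_1)\ge2p$.

\textbf{The structural condition.} The weights $(tP,Q/t)$, $t\ne0$, all give the same prediction. Hence the class $\{y_{n+1}^\theta:\|\theta\|\le M\}$ is parameterized by the compact subset $\mathcal K=\{\theta\in\mathcal M:\|P\|_\op\|Q\|_\op\le M^2\}$ of the manifold $\mathcal M=\{(P,Q):\|P\|_F^2=2\}$. The three tasks satisfy $A=A^T=A^{-1}$. With $\alpha=n/(n+3)$, completing squares in \eqref{eq:risk} gives, for $\theta\in\mathcal M$,
\[
r_n(\theta,A)=\frac6{n+3}+\frac{n+1}n\|PAQ-\alpha A\|_F^2+\frac2n\|Q^T-\alpha APA\|_F^2 .
\]
Both squares vanish at $\pm\theta_*$, where $\theta_*=(\bI_2,\alpha\bI_2)$. These points are interior to $\mathcal K$ in $\mathcal M$, since $\alpha<1\le M^2$. The average over $A$ of the last square is a nonnegative quadratic form in $(P,Q)$. Its kernel is the line $\R\theta_*$, because only scalar matrices commute with both $S_1$ and $S_2$. This line meets $\mathcal M$ only at $\pm\theta_*$ and is not tangent to it there. Thus $\pm\theta_*$ are the only minimizers of $\risk_n$ on $\mathcal M$, and the Hessian along $\mathcal M$ is positive definite at each.

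For $G\in L^2$, the function $\theta\mapsto\|y_{n+1}^\theta-G\|_{L^2}^2$ is an even polynomial of degree four. Its coefficients tend to those of $\risk_n$ as $G\to A^{-1}x_{n+1}$. So for $G$ close enough, its minimizers on $\mathcal K$ lie in two fixed small coordinate balls around $\pm\theta_*$, on each of which it is strictly convex. The minimizer is then unique up to sign. Since $y_{n+1}^{-\theta}=y_{n+1}^\theta$, the nearest point to $G$ is unique.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}
Both inequalities below are classical. The second is a crude form of the Marcinkiewicz--Zygmund inequality.

\begin{lemma}
Inequalities \eqref{eq:gauss} and \eqref{eq:mean} hold for every integer $q\ge1$.
\end{lemma}

\begin{proof}
If $\sigma_i$ are the singular values of $T$, then $\|Tg\|^2$ has the law of $\sum_i\sigma_i^2\gamma_i^2$ with standard normal $\gamma_i$. By the inequality of arithmetic and geometric means, $\E\gamma_i^{2q}=1\cdot3\cdots(2q-1)\le q^q$. The triangle inequality in $L^q$ gives \eqref{eq:gauss}.

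For \eqref{eq:mean}, let $Z_j=Y_j-\E Y_j$, so that $\|Z_1\|_{L^{2q}}\le2\|Y_1\|_{L^{2q}}$. Expand
\[
\E\Big\|\sum_{j=1}^kZ_j\Big\|^{2q}=\sum_{j_1,\dots,j_{2q}}\E\big[\langle Z_{j_1},Z_{j_2}\rangle\cdots\langle Z_{j_{2q-1}},Z_{j_{2q}}\rangle\big].
\]
A term vanishes if some index occurs exactly once. Each remaining term involves at most $q$ distinct indices, so there are at most $k^qq^{2q}$ such terms. By H\"older's inequality each is at most $\E\|Z_1\|^{2q}$. Taking the $2q$-th root and dividing by $k$ gives \eqref{eq:mean}.
\end{proof}

\end{document}
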